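# Learning Minimal Deterministic Büchi and Fixed-Index Parity Automata with Polynomially Many Small Inclusion Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle who holds a deterministic Büchi automaton (DBA) can answer an equivalence query about another DBA cheaply, by checking two inclusions. Li, Schewe and Tang use this to learn DBAs with deterministic conjectures, but their bound on the total cost can be exponential in the size d of a minimal DBA.

We show that the oracle's total work becomes polynomial once the learner may ask for the two inclusions separately. Our learner finds a minimal DBA with polynomially many inclusion queries about DBAs of polynomial size, provided that counterexamples have polynomial length. The same holds for deterministic co-Büchi automata, and for deterministic parity automata with any fixed number of priorities. In contrast, membership and equivalence queries about deterministic parity automata need total size 2^{Ω(d^{1/3})}.

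The learner's own computation takes polynomial space. Minimal DBAs can be learned from our queries in polynomial time if, and only if, P = NP.

## 1 Introduction

In Angluin's framework [Angluin, 1987], a learner identifies an unknown language by questioning an oracle. Whoever applies the framework has to implement this oracle, so the cost of her answers matters as much as their number.

For ω-regular languages, this cost depends heavily on the type of the conjectures. Equivalence is PSPACE-complete for nondeterministic Büchi automata, but in NL for deterministic Büchi automata (DBAs). This led Li, Schewe and Tang [2024] to a learner whose conjectures are DBAs, so that each query is cheap relative to its size. Their bound on the total cost, however, is polynomial in the size of a canonical family of DFAs (FDFA), which can be exponentially larger than a minimal DBA.

Can the oracle's *total* work be polynomial in the size of a minimal DBA, if she is only ever shown deterministic automata? We prove that the answer depends on who chooses the kind of counterexample.

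An equivalence check consists of two inclusion checks. If the learner may choose which one to ask for, then polynomially many queries of polynomial size suffice, provided that the counterexamples have polynomial length (Theorem 1). The oracle needs no new operation, and the learned automaton has the least possible number of states. The result extends to deterministic parity automata (DPAs) with any fixed number of priorities. Every ω-regular language belongs to one of these classes, although the degree of our polynomial grows with the number of priorities.

If the oracle makes the choice, as she does in an equivalence query, then the total size of the queries must be 2^{Ω(d^{1/3})} for d-state DBAs over three letters (Proposition 1).

Our upper bound concerns the oracle. The learner himself uses polynomial space, and he cannot be made to run in polynomial time unless P = NP.

**Related work.** Polynomial learners are known for weak DBAs [Maler and Pnueli, 1995; Alluwayma et al., 2025]. FDFA-based learners cover more languages, but their bounds refer to the size of an FDFA [Angluin and Fisman, 2016; Li et al., 2024]. Michaliszyn and Otop [2022] learn DPAs in polynomial time with loop-index queries, which reveal structure of the oracle's automaton. Inclusion queries [Angluin, 1988] depend only on the language. They were used for ω-languages by Angluin et al. [2019]. We know of no published learner for all DBAs that uses only such language queries, of polynomial total size.

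We borrow several ideas. Covering the rejected words by strongly connected safety automata follows Kuperberg and Skrzypczak [2015] and Abu Radi and Kupferman [2022]. Extending a word until it isolates such a component resembles the pointed pairs in the passive learner of Löding and Walukiewicz [2025]. Our recursion follows alternating chains of loops [Wagner, 1979; Ehlers and Schewe, 2022]. Extremal consistent conjectures [Natarajan, 1987] and counting consistent candidates [Littlestone, 1988] are classic tools in learning theory.

## 2 Preliminaries

We fix a finite alphabet Σ and an integer k ≥ 1. The degrees of all polynomials may depend on k. A *lasso* is a pair (u, v) of finite words with v ≠ ε. It denotes uv^ω and has length |uv|.

**Transition systems.** A transition system (TS) has finitely many states and a *partial deterministic* transition function. A word is *readable* from a state if it has a run from that state. For a TS A with an initial state, A(x) is the state reached on x. We write Read(A) and Safe(A) for the finite and the infinite words readable from the initial state.

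We often use the following *pumping fact*. Let a TS have at most n states, and let vⁿ be readable from q. Then v^ω is readable from q, using only transitions that occur in the run on vⁿ. After vⁿ, this run uses only transitions that it takes infinitely often.

**Automata.** A DPA H is a complete TS with an initial state and a priority in {0, …, k} on each transition. The *verdict* χ_H(w) ∈ {0, 1} is the parity of the least priority seen infinitely often on w. The language L(H) consists of the words with verdict 0. For k = 1 we obtain DBAs, and swapping their verdicts gives deterministic co-Büchi automata (DCAs).

The target is L = L(D) for an unknown DPA D with at most d states. We write χ for χ_D.

**Queries.** An *inclusion query* presents a DPA H and asks either whether L(H) ⊆ L or whether L ⊆ L(H). A negative answer comes with a lasso as a counterexample. The *size* of the query is the number |H| of states.

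The oracle is *terse* if the lengths of her counterexamples are bounded by a fixed polynomial in d and the size of the query. An oracle who searches the product H × D is terse.

We use the queries in one form. Given a TS B, a DPA H and b ∈ {0, 1}, we

> ask for a word w ∈ Safe(B) with χ(w) = b ≠ χ_H(w).

For b = 1, this tests Safe(B) ∩ L(H) ⊆ L. For b = 0, it tests L ⊆ (Σ^ω ∖ Safe(B)) ∪ L(H). Both languages have DPAs with |B||H| + 1 states and priorities in {0, …, k}. With a constant H, we can ask for any word of verdict b in Safe(B). If B reads a single lasso, this is a membership query.

**Observation tables.** We use the DFA learner of Angluin [1987] in the version of Rivest and Schapire [1993]. To learn F ⊆ Σ\*, it keeps a prefix-closed set of access words. Any two of them, x and x′, are separated by an experiment e: exactly one of xe and x′e belongs to F. Experiments are suffixes of counterexamples.

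The conjecture has one state per access word, and each counterexample adds at least one access word. The number of membership queries is polynomial in |Σ|, the number of access words, and the length of the counterexamples.

## 3 Outline of Our Algorithm

Until Sect. 8, we assume that the learner knows d. We put n = d^{k+2}.

For DBAs, the idea is to conjecture a *maximal* language among those of the d-state DBAs that are consistent with all answers. If it is contained in L, then it equals L. Otherwise, we receive a rejected word and generalise it until it covers an entire rejecting component. This can happen only polynomially often. For DPAs, a rejecting component may contain accepting loops, so we treat it recursively with the verdicts swapped.

**Candidates.** A *candidate* is a DPA with states {1, …, d} and initial state 1 for which all answers received so far are correct. We may assume that D is a candidate. Initially, there are (d(k+1))^{d|Σ|} candidates.

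Everything that we deduce about D from the oracle's answers also holds for every other current candidate.

**The leading TS.** The learner keeps a complete TS M that approximates the right congruence of L. Each state m has a representative word of length less than d that leads to m. Different representatives have different residuals in L. Initially, M has one state.

A *conflict* consists of finite words u, u′ and a lasso y with M(u) = M(u′) and χ(uy) ≠ χ(u′y). One of u, u′ then disagrees with its representative on y. The usual table refinement [Li et al., 2024, Sect. 5] adds a state to M, using polynomially many membership queries in d, |Σ| and the length of the conflict.

After each conflict, we refine M and restart. This happens fewer than d times, so we can treat M as fixed.

**Calls.** The learner runs a recursive procedure *Settle*. A call of depth j ∈ {1, …, k+1} looks for the verdict b = j mod 2. It has the following context.

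- A representative r and a TS A, both known to the learner. All states of A are reachable, and A(x) determines M(rx).
- A TS T_{j−1} and a nonempty set I of its states, which may be hidden from the learner. States of T_{j−1} are labelled with states of M, consistently with the transitions. All states in I have label M(r).

Let F be the set of finite words readable from some state in I. We maintain the invariant

  F ⊆ Read(A).  (1)

The first call has depth 1, r = ε, A = T₀ = M and I = {M(ε)}. Each state of T₀ is its own label.

**Definition 1 (Hidden TS).** For a call of depth j, let P be the part of D × T_{j−1} that is reachable from {D(r)} × I. It inherits priorities from D and labels from T_{j−1}. The TS T_j consists of the states and transitions of P that lie on a closed walk whose least priority has parity b.

For a state m of M and z ∈ Σ\*, let I(m, z) be the set of states of T_j reached on z from states labelled m. Let F(m, z) = {x : I(m, zx) ≠ ∅}.

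By induction, P has at most d^{j+1} ≤ n states. Every path in T_j stays within one strongly connected component (SCC). The least priority of each SCC has parity b: a transition with that priority lies on a closed walk of parity b, and this walk stays in the SCC.

Each recursive call is made for a pair (m, z) with I(m, z) ≠ ∅. Its set of hidden states is I(m, z), so its language F is F(m, z). Its representative is that of the state which M reaches from m on z.

The algorithm has three components. A search component gives access to T_j (Sect. 4). A cover learner constructs the TSs A for the recursive calls (Sect. 5). The procedure Settle combines the two (Sect. 6).

## 4 The Search Component

Fix a call of depth j. We define two mutually recursive operations.

- *Validation* takes a lasso w = ruv^ω ∈ r·Safe(A). It decides whether w is *valid*, meaning that uv^ω is readable from some state in I.
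- *Search*(m, Z) takes a set Z of nonempty words of equal length, given by a DFA. It returns some x ∈ Z with I(m, x) ≠ ∅, or reports that there is none.

**Validation.** At depth 1, every lasso is valid. For j > 1, the pumping fact shows that w is valid if, and only if, uvⁿ ∈ F. If the present call was made for (m, z), we decide this by running Search(m, {zuvⁿ}) in the parent call.

If w is not valid, then uvⁿ ∈ Read(A) ∖ F. We *abort* the present call, together with all calls below it, and pass this word to the parent.

A valid lasso of verdict b has a run in P that eventually stays in T_j. Indeed, the transitions that this run takes infinitely often form a closed walk of parity b.

**Search.** For 0 ≤ i < n and 0 ≤ c ≤ 2n, let X_{i,c} consist of the words

  r x y₁ y₂ y₃ ⋯ ∈ r·Safe(A)

such that |x| = i, every y_h belongs to ZΣᶜ, and M is in state m at the start of every y_h. This set is Safe(B) for a TS B of size polynomial in n, |A| and the size of the DFA for Z.

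For each pair (i, c), we ask for a word of verdict b in X_{i,c}. If there is none for any pair, the search fails. Otherwise, we validate the first lasso received. If it is valid, we take a block y_h that occurs infinitely often and return its prefix in Z.

A returned word is correct. The run of the valid lasso eventually stays in T_j, where it reads this word from a state labelled m.

A failure is correct too. Suppose that some z ∈ Z is readable in T_j from a state q labelled m. Some word x with |x| < n leads to q in P from {D(r)} × I. Extend the path on z to a closed walk at q through a transition of least priority in its SCC. This needs a word y with |y| ≤ 2n. The word rx(zy)^ω has verdict b, and by (1) it belongs to X_{|x|,|y|}. Hence the search does not fail.

A search makes O(n²) queries and starts at most one search at the preceding depth. Induction on the depth now gives the following lemma.

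**Lemma 1.** *Validation and search use O(kn²) queries. Each either returns a correct answer, or aborts some active call and gives its parent a word in Read(A) ∖ F for that call.*

## 5 The Cover Learner

Fix a call of depth j ≤ k and a pair (m, z) with z ≠ ε and I(m, z) ≠ ∅. We want a small TS that reads all of F(m, z). This language is a union of the languages of up to n states, so its minimal DFA can be exponentially large. We try to learn it anyway, and extend z whenever the observation table becomes too large.

**Proposals.** We run the DFA learner on F(m, z). A membership query for x is answered by Search(m, {zx}).

Let C be a conjecture with at most n+1 states. If F(m, z) ⊈ L(C), then the product T_j × C provides a witness of length at most n(n+1). We therefore run

  Search(m, z·(Σᵗ ∖ L(C)))  for 0 ≤ t ≤ n(n+1).

A successful search gives a counterexample to C.

If all these searches fail, then F(m, z) ⊆ L(C). We delete the rejecting states of C, take the product with M started in the state reached from m on z, and keep the reachable part. Call this TS A′. It has at most d(n+1) states. Since F(m, z) is prefix-closed,

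  F(m, z) ⊆ Read(A′) ⊆ L(C).

We *propose* (z, A′). If we later receive a word in Read(A′) ∖ F(m, z), it is a counterexample to C, and learning continues.

**Overflow.** We interrupt the DFA learner as soon as it has n+2 access words. For each pair x, x′ of them, we choose a separating experiment e. We call the one of xe, x′e that belongs to F(m, z) an *option*. There are at most N = (n+2)² options.

Every option y satisfies 1 ≤ |I(m, zy)| ≤ |I(m, z)|, because T_j is deterministic. For at least one option, the second inequality is strict.

To see this, take any p ∈ I(m, z). By the pigeonhole principle, two access words x, x′ either lead from p to the same state or are both unreadable from p. Name them so that their experiment e has xe ∈ F(m, z) and x′e ∉ F(m, z). Then x′e is unreadable from p, and hence so is xe. The option xe therefore loses p.

The learner does not know which option has this effect, so he consults the candidates. Each candidate D′ determines a set I_{D′}(m, z), by applying Definition 1 to D′ along the active calls. Put

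  Φ(z) = ∑_{D′} 2^{|I_{D′}(m, z)|},

where D′ ranges over the current candidates.

The preceding argument applies to every candidate. Thus no option increases any summand, and every summand is at least halved by some option. By averaging, some option y satisfies

  Φ(zy) ≤ (1 − 1/(2N))·Φ(z).  (2)

We replace z by zy for an option that minimises Φ(zy), and restart the DFA learner.

Further answers only remove candidates, so they never increase Φ. Initially, Φ ≤ 2ⁿ(d(k+1))^{d|Σ|}, and Φ ≥ 1 always holds. By (2), there are at most

  2N·(n + d|Σ|·ln(d(k+1)))

extensions. For each value of z, there are at most n+1 proposals.

**Lemma 2.** *Started on (m, z₀), the cover learner proposes pairs (z, A′) such that z extends z₀, I(m, z) ≠ ∅, F(m, z) ⊆ Read(A′), and |A′| ≤ d(n+1). Unless its call is aborted, it makes a first proposal, and a new one whenever it receives a word in Read(A′) ∖ F(m, z). The numbers of proposals and extensions are polynomial in d and |Σ|.*

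## 6 The Settling Component

For a call with context r, A and a state a of A, fix a shortest word x_a leading to a. Define

  K(A) = {uy : for some a, M(u) = M(rx_a) and y ∈ Σ^ω is readable from a}.

We say that A is *settled* if all candidates agree on every word in K(A). This property persists when candidates are removed. Algorithm 1 settles A, unless it is aborted or finds a conflict.

**Algorithm 1: Settle, at depth j, with b = j mod 2**

1. Choose a candidate H for which {w ∈ r·Safe(A) : χ_H(w) = b} is minimal under inclusion. Ask for w ∈ r·Safe(A) with χ(w) = b ≠ χ_H(w). If there is none, go to Step 4.
2. Write w = ruv^ω and validate it. If it is valid and j = k+1, extract a conflict as described below.
3. Start the cover learner on (m, z₀) = (M(ruvⁿ), vⁿ). For each proposal (z, A′), call Settle at depth j+1 for (m, z) with the TS A′. If this call is aborted, give the resulting word to the cover learner. Once a call returns, go to Step 1.
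4. For each state a of A, each i < d², and both verdicts, ask for a word uy such that |u| = i, M(u) = M(rx_a), y is readable from a, and χ(uy) ≠ χ_H(rx_a y). If one is found, report the conflict (u, rx_a, y). Otherwise, return H.

Step 3 is well defined. By the pumping fact, the run of the valid lasso in P stays in T_j after uvⁿ, so I(m, z₀) ≠ ∅. Lemma 2 gives invariant (1) for the recursive calls.

The queries in Step 4 have the form described in Sect. 2. The verdict χ_H(rx_a y) is computed by skipping i letters and then running H from H(rx_a).

**A call that returns has settled A.** Suppose that Step 1 finds no word. Within r·Safe(A), every remaining candidate then gives verdict b only to words to which H gives verdict b. By the minimality of H, all remaining candidates agree with H on r·Safe(A). This includes D, so a word found in Step 4 does give a conflict.

Suppose that Step 4 finds no word either. Take a candidate D′ and a word uy ∈ K(A), with corresponding state a. Some word ũ of length less than d² reaches the same state of D′ × M as u. Therefore

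  χ_{D′}(uy) = χ_{D′}(ũy) = χ_H(rx_a y).

The right side does not depend on D′, so A is settled. At depth 1, we have r·Safe(A) = Σ^ω, and hence L(H) = L.

**Step 1 is executed at most n+1 times per call.** Whenever a recursive call returns for (m, z) and A′, choose a state p ∈ I(m, z) and mark its SCC in T_j. We show that no SCC is marked twice.

Suppose that a later iteration marks the same SCC. Let w = ruv^ω be its counterexample, and let m′ = M(ruvⁿ). Its successful proposal extends vⁿ, and paths in T_j stay within SCCs. So the SCC contains a state q labelled m′ from which vⁿ, and thus v^ω, is readable.

Let x lead from p to q. Every prefix of xv^ω belongs to F(m, z) ⊆ Read(A′). Hence v^ω is readable from A′(x), and the state of M associated with A′(x) is m′. It follows that

  w = (ruvⁿ)·v^ω ∈ K(A′).

But A′ was already settled, whereas w separates the candidates H and D of the later iteration. This is a contradiction.

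**A valid lasso at depth k+1 yields a conflict.** Its validation used a successful search at depth k, which received and validated a lasso of its own. Continuing upwards, we obtain lassos w_i = u_i v_i^ω for i = 1, …, k+1, where u_i includes the representative. They have two properties:

- χ(w_i) = i mod 2;
- for i ≤ k, the word v_{i+1}ⁿ occurs in w_i infinitely often after prefixes that lead M to M(u_{i+1}).

We try to construct words u′_i with M(u′_i) = M(u_i) such that the least priority that D sees infinitely often on u′_i v_i^ω is at least i. Since χ(w₁) = 1, we can take u′₁ = u₁.

Given u′_i, the run of M on v_i^ω is the same after u′_i as after u_i. We can therefore choose one of the recurring occurrences of v_{i+1}ⁿ in u′_i v_i^ω that starts after d copies of v_i and within the next d copies. Let u′_{i+1} be the prefix before this occurrence.

By the pumping fact, D sees only priorities at least i along this occurrence. By the same fact, it sees only these priorities when it reads v_{i+1}^ω after u′_{i+1}.

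We now ask a membership query for u′_{i+1}v_{i+1}^ω. If its verdict differs from χ(w_{i+1}), we have a conflict. Otherwise, its least recurring priority is at least i and has the parity of i+1, so it is at least i+1.

No priority exceeds k, so one of these k steps finds a conflict. The length of the conflict is polynomial in d and the lengths of the lassos.

**Lemma 3.** *The recursion has depth at most k+1, and each call makes polynomially many recursive calls in d and |Σ|. The call of depth 1 ends either with a conflict or with a candidate that recognises L.*

## 7 Why Equivalence Queries Do Not Suffice

We now show that the learner's choice of inclusion is essential. The argument combines a variant of the languages of Kuperberg and Skrzypczak [2015] with an adversary in the style of Angluin [1990]. In this section, n ≥ 9 is a free parameter, and conjectures may use any priorities. The size of a membership query is the length of its lasso.

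Consider the TS with positions 1, …, n and three letters. Two letters act as permutations that generate the symmetric group. The third, κ, is undefined at position 1 and fixes the other positions. Let L_n consist of the infinite words none of whose suffixes is readable from any position. We picture a token on each position, with κ killing and replacing the token on position 1.

**DPAs for L_n have at least 2^{n/3} states.** A DPA for a DBA-recognisable language can be made a DBA on the same TS [Krishnan et al., 1994]. So consider a DBA H for L_n whose states are all reachable.

Let ρ(q, i) be the largest number of accepting transitions that H can take from q on a word readable from position i. This is finite, as otherwise a cycle in the product would give an accepted word outside L_n. Along the path of a token, ρ never increases, and it decreases at every accepting transition.

Call q *recurrent* if it lies in a bottom SCC of H restricted to the permutation letters. Within such an SCC, ∑_i ρ(q, i) is constant. Permutation words therefore rearrange the vector ρ(q, ·) exactly, and all its rearrangements occur at states of H.

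Suppose that no value fills more than 2n/3 entries of this vector. Then some union of its level sets has between n/3 and 2n/3 elements. This gives at least 2^{n/3} rearrangements, as claimed.

Otherwise, every recurrent state has a *majority value* that fills more than 2n/3 entries. Starting from a recurrent state, read blocks xκy, where the permutation word x moves an oldest token to position 1, and the permutation word y leads to a recurrent state. Every token dies, so H accepts. In each block, some surviving token has the majority value both before and after the block. The majority value thus never increases and decreases infinitely often, which is impossible.

**Small DBAs imitate L_n.** Choose f : ℤ_{n²} → {1, …, n} uniformly at random. The DBA D_f follows one token and keeps a counter modulo n². When its token dies, it takes an accepting transition, increments the counter to some value c, and moves to position f(c). It has n³ states and accepts all of L_n.

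Let uv^ω ∉ L_n. At every time in the periodic part, some position carries a token that survives forever. If D_f accepts, it makes a full round of n² jumps, starting with counter value 0, that all miss such positions.

Fix the starting time of this round modulo |v|. The time of each jump then depends only on earlier values of f. A union bound over the starting times gives

  Pr[D_f accepts uv^ω] ≤ |v|·(1 − 1/n)^{n²} ≤ |v|·e^{−n}.  (3)

**The adversary.** A DPA H with h states that does not recognise L_n has a counterexample of length at most n³h. If H accepts too much, a simple cycle in its product with the token TS provides one.

If H rejects a word in L_n, consider the transitions that it takes infinitely often on this word. Within this subgraph, from any state, any token can be killed in at most nh steps. We kill all n tokens in turn and close the walk through the least priority.

The adversary answers according to L_n for as long as the total size of the queries stays below 2^{n/3}. She treats the output as a final conjecture. All these conjectures are wrong, and the lassos exchanged have total length at most n³·2^{n/3} < eⁿ. By (3), some D_f agrees with L_n on all of them. Every answer is therefore correct for the target D_f.

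**Proposition 1.** *Let n ≥ 9 and d = n³. Consider a deterministic learner that asks membership queries and equivalence queries about DPAs, and outputs a DPA. On some d-state DBA over three letters, its queries and output have total size at least 2^{n/3}. This holds even if conjectures with h states receive counterexamples of length at most 3dh.*

## 8 Concluding Remarks

Lemmas 1, 2 and 3 combine to give our main result.

**Theorem 1.** *Fix k ≥ 1. There is a deterministic learner that, given only Σ, learns every language recognised by a DPA with priorities in {0, …, k}. It asks only inclusion queries about DPAs with these priorities, and outputs such a DPA with the least possible number d of states.*

*The number and size of its queries, and its working space, are polynomial in d, |Σ| and the length of the longest counterexample. For a terse oracle, they are polynomial in d and |Σ| alone.*

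*Proof.* First assume that d is known. There are fewer than d restarts. By Lemma 3, the output is correct and there are polynomially many calls. By Lemmas 1 and 2, each call makes polynomially many queries in d, |Σ| and the counterexample length. Every word used is a concatenation of polynomially many letters and pieces of counterexamples. This proves the first bound on the queries.

For a terse oracle, we must check that query sizes and counterexample lengths cannot drive each other up. The queries in Steps 1 and 4 have size polynomial in d, regardless of earlier answers. Let λ_j be the greatest length of a lasso received in Step 1 or in a search at depth j. There are no searches at depth k+1, so λ_{k+1} is polynomial in d.

The words in a search at depth j ≤ k are built from polynomially many pieces of three kinds:

- lassos received in Step 1 at depth j;
- access words, letters, and witnesses of length at most n(n+1);
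- lassos received at depth j+1.

In particular, the full lasso returned to a search never enters another search at the same depth. Hence λ_j is polynomial in d, |Σ| and λ_{j+1}. As k is fixed, every λ_j is polynomial in d and |Σ|. Conflicts then have polynomial length too. They lead only to membership queries, from which we use only the verdict.

The learner stores the transcript rather than the set of candidates. He can test in polynomial time whether a DPA is a candidate, compare two candidates in Step 1, and compute a summand of Φ. Enumerating the candidates therefore takes polynomial space.

If d is unknown, we run the algorithm with the bounds d′ = 1, 2, …, and abandon a run as soon as it has no candidate left. Until then, it is a legitimate run for any remaining candidate, so the bounds above apply. If a run returns H, we test H with two inclusion queries and stop if both succeed. The run with d′ = d succeeds, and no earlier run can. ∎

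For k = 1, all queries and the output are DBAs. Complementing the target and swapping the two kinds of query gives the same result for DCAs.

Only the computations over the set of candidates may need superpolynomial time. Finding H in Step 1 is a search problem in the second level of the polynomial hierarchy. In (2), it suffices to approximate Φ within a factor of 1 + 1/(8N), which changes the number of extensions by a constant factor. Since Φ is a #P function, this approximation is also computable within the polynomial hierarchy [Stockmeyer, 1985]. The learner thus runs in polynomial time if P = NP.

Conversely, we can simulate a terse oracle for a given DBA in polynomial time. A polynomial-time learner of minimal DBAs would therefore minimise transition-based DBAs, which is NP-hard [Abu Radi and Ehlers, 2025].

**Corollary 1.** *With the alphabet as part of the input, minimal DBAs can be learned in polynomial time from a terse inclusion oracle if, and only if, P = NP.*

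The degree of the polynomial in Theorem 1 grows with k. One reason is that each validation pumps a lasso before passing it to the preceding depth. We leave open whether the total size of the queries can be made polynomial in k as well.
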